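\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\avg}{\langle\mathbf{C}\rangle}

\title{A Jump Discontinuity Explains Bootstrap Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short proof of Bongiorno's threshold: for $n$ objects and $t$ data points, the average of $k$ bootstrapped correlation matrices turns positive-definite at $k\sim\frac{e}{e-1}\frac nt$. A standardized row of data is discontinuous where its resampled entries coincide, and the other bootstrap copies cannot cancel this jump. This gives the exact rank of the average for almost every data matrix. The threshold follows, as do the finite-size probability formula, with an explicit error, and the bound of fewer than $n$ copies.
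\end{abstract}

\section{Introduction}

Portfolio selection and many other statistical procedures call for the inverse of a correlation matrix. With $n$ objects and only $t\le n$ data points, the sample matrix has no inverse. A common remedy is shrinkage~\cite{ledoit}. Bongiorno~\cite{bongiorno} proposed instead to average the correlation matrices of $k$ bootstrap copies of the data, and found that about $1.58\,n/t$ copies are enough. This fact has since been used in covariance cleaning~\cite{kbahc}.

The only derivation I know is that of Ref.~\cite{bongiorno}. It treats the $k$ null spaces as randomly oriented, approximates their dimensions by normal variables, and studies the inflection point of the resulting error function. The first step is heuristic, and it is where the difficulty lies. Bootstrapped \emph{covariance} matrices have null spaces of the same dimensions, yet their average never has rank above $t-1$, because all their ranges lie in the span of the centered data columns. A proof must therefore use the division by the standard deviations.

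In this work, I use that division directly. In place of $k$ subspaces of $\R^n$, I consider one function of a single row and show that it has a jump. The threshold then needs only the concentration of a count around its mean. Two devices come from interpolation theory, where both appear in Ref.~\cite{dellaccio}: proving functions independent through their singularities, and evaluating independent analytic functions at generic points, one point at a time.

\section{The Averaged Bootstrap Matrix}

Let $x_1,\dots,x_n\in\R^t$ be the rows of the data matrix $\X$, with $n\ge2$ and $t\ge3$. Copy $b$ consists of the columns $h^{(b)}_1,\dots,h^{(b)}_t$, where all $kt$ indices are independent and uniform on $\{1,\dots,t\}$. Its Pearson correlation matrix is $\C^{(b)}$, and its \emph{support} $S_b$ is the set of indices it uses. Put
\[
\avg=\frac1k\sum_{b=1}^k\C^{(b)},\qquad u_b=|S_b|,\qquad d=\sum_{b=1}^k(u_b-1).
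\]
Write $\mu$ and $\sigma^2$ for the mean and variance of $u_b$, and $\lambda_0$ for the smallest eigenvalue of $\avg$. The event $\lambda_0>0$ includes the requirement that every $\C^{(b)}$ be defined. I call the copies \emph{regular} if their supports are pairwise different and every $u_b\ge3$.

\begin{theorem}
For each $n$ and $t$, fix any $\X$ outside a certain Lebesgue-null subset of $\R^{n\times t}$. Probabilities refer to the resampling, and $\delta=e\sqrt t\,(1-1/e)^t\,k(k+t^2)$.
\begin{enumerate}
\item[(a)] The copies are regular with probability at least $1-\delta$, and whenever they are,
\begin{equation}\label{eq:rank}
\operatorname{rank}\avg=\min\{n,d\}.
\end{equation}
In particular, any $\lceil n/2\rceil<n$ regular copies have a positive-definite average.
\item[(b)] For every $k$,
\begin{equation}\label{eq:erf}
\left|\,\Prob(\lambda_0>0)-\frac12\left[1+\operatorname{erf}\left(\frac{(\mu-1)k-n}{\sigma\sqrt{2k}}\right)\right]\right|\le\frac1{\sigma\sqrt k}+\delta .
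\end{equation}
\item[(c)] Let $t\to\infty$ with $n/t\to q$ and $k$ fixed. Almost surely, for all large $t$, the matrix $\avg$ is positive-definite if $k>\frac e{e-1}q$ and singular if $k<\frac e{e-1}q$. More generally, for any sequences $n(t),k(t)$ with $\log k=o(t)$, these conclusions hold if $\liminf kt/n>\frac e{e-1}$ and if $\limsup kt/n<\frac e{e-1}$, respectively.
\end{enumerate}
\end{theorem}

The theorem thus applies almost surely to data with any joint density, with no assumption of independence or of finite moments. Section~\ref{sec:disc} shows that exceptional data and exceptional copies do exist.

\section{The Exact Number of Null Eigenvalues}

\paragraph{The supports.}
Each index is missed by a copy with probability $(1-1/t)^t$, so
\begin{equation}\label{eq:mu}
\mu/t=1-(1-1/t)^t\longrightarrow 1-1/e .
\end{equation}
For a given set $S$, sum over the multiplicities $w_j\ge1$, $j\in S$, with total $t$, and then drop the constraint on the total:
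\[
\Prob(S_b=S)=\frac{t!}{t^t}\sum_{w}\prod_{j\in S}\frac1{w_j!}\le\frac{t!}{t^t}\,(e-1)^t\le e\sqrt t\,(1-1/e)^t .
\]
There are at most $k^2$ pairs of copies and at most $t^2$ sets of size one or two. By a union bound, the copies are regular with probability at least $1-\delta$.

\paragraph{The average as a Gram matrix.}
Fix regular copies. Let $A_b$ be the linear map that resamples a row according to copy $b$ and subtracts the mean of the result. Its kernel $K_b$ consists of the rows that are constant on $S_b$, so its image $E_b$ has dimension $u_b-1$. Define
\[
f_b(x)=\frac{A_bx}{\|A_bx\|},\qquad F(x)=\big(f_1(x),\dots,f_k(x)\big)\in E=E_1\times\dots\times E_k .
\]
By the definition of correlation, $\C^{(b)}_{ij}=f_b(x_i)\cdot f_b(x_j)$. Hence $k\avg$ is the Gram matrix of $F(x_1),\dots,F(x_n)$, and its rank is the dimension of their span in the $d$-dimensional space $E$.

The map $F$ is real-analytic on $\Omega=\R^t\setminus\bigcup_bK_b$, an open set of full measure. This set is connected because each $K_b$ has codimension at least two. Indeed, given $x,y\in\Omega$, any point outside the finitely many proper subspaces $K_b+\R x$ and $K_b+\R y$ is joined to both $x$ and $y$ by segments in $\Omega$.

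\paragraph{The jump.}
I claim that for every nonzero $c=(c_1,\dots,c_k)\in E$,
\begin{equation}\label{eq:key}
c\cdot F(x)\ne0\quad\text{for almost every }x\in\R^t .
\end{equation}
Discarding the copies with $c_b=0$ and relabeling, we may assume that all $c_b\neq0$ and that $S_1$ has the smallest size. Choose $v$ with $A_1v=c_1$, and define a row $p$ by
\[
p_j=0\quad(j\in S_1),\qquad p_j=j\quad(j\notin S_1).
\]
Then $A_1p=0$. Every other support $S_b$ contains an index $j\notin S_1$, and $p$ takes the value $j$ only there. Thus $p$ is not constant on $S_b$, and $f_b$ is defined and continuous near $p$. For small $\varepsilon\ne0$ we therefore have $p+\varepsilon v\in\Omega$ and
\begin{equation}\label{eq:jump}
c\cdot F(p+\varepsilon v)=\operatorname{sign}(\varepsilon)\,\|c_1\|+\sum_{b\ge2}c_b\cdot f_b(p)+o(1).
\end{equation}
The limits from the two sides differ by $2\|c_1\|$, so $c\cdot F$ is not identically zero on $\Omega$. A real-analytic function on a connected open set either vanishes identically or vanishes only on a null set~\cite{mityagin}. This proves Eq.~\eqref{eq:key}.

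\paragraph{The rank.}
Now choose the rows one at a time. If $F(x_1),\dots,F(x_{i-1})$ do not span $E$, take a nonzero $c\in E$ orthogonal to them. By Eq.~\eqref{eq:key}, almost every $x_i$ raises the dimension of the span by one. Fubini's theorem gives Eq.~\eqref{eq:rank} for almost every $\X$. For each $t$ there are finitely many regular families of copies, so one null set serves for all of them.

For regular copies, $\avg$ thus has exactly $\max\{n-d,0\}$ null eigenvalues, and
\begin{equation}\label{eq:cond}
\lambda_0>0\iff d\ge n .
\end{equation}
Since $d\ge2k$, part (a) follows.

\paragraph{Finite size.}
This step is needed only for part (b). It uses the known fact that $u_b$ is distributed as a sum of independent Bernoulli variables~\cite{vatutin}, which can be seen as follows. Multiply $\Prob(S_b\subseteq T)=(|T|/t)^t$ by $y^{|T|}$ and sum over all $T\subseteq\{1,\dots,t\}$:
\[
\mathbb E\big[y^{u_b}(1+y)^{t-u_b}\big]=t^{-t}\Big(y\frac{\mathrm d}{\mathrm dy}\Big)^t(1+y)^t .
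\]
By Rolle's theorem this polynomial has only real zeros. The substitution $y=z/(1-z)$ shows that the same is true of $\mathbb E[z^{u_b}]$. The latter has no positive zeros and equals $1$ at $z=1$, so it is a product of Bernoulli generating functions $1-\theta+\theta z$.

The Berry--Esseen inequality states that, for independent centered variables $\xi_i$ with total variance $V>0$, the distribution function of $V^{-1/2}\sum\xi_i$ is everywhere within $V^{-3/2}\sum\mathbb E|\xi_i|^3$ of the standard normal one (Ref.~\cite{tyurin} gives a smaller constant). For centered Bernoulli variables $|\xi_i|\le1$, so the bound is at most $V^{-1/2}$. Apply this to $d$, which has mean $(\mu-1)k$ and variance $k\sigma^2$. By Eq.~\eqref{eq:cond}, $\Prob(d\ge n)$ differs from $\Prob(\lambda_0>0)$ by at most $\delta$, and Eq.~\eqref{eq:erf} follows.

\paragraph{The large-system limit.}
The count $d$ is a function of $kt$ independent indices, and changing one index changes $d$ by at most one. For any such function, the bounded-differences inequality~\cite{mcdiarmid} gives
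\[
\Prob\big(|d-\mathbb E\,d|\ge\eta kt\big)\le2e^{-2\eta^2kt}\qquad(\eta>0).
\]
This bound is summable over $t$, and so is $\delta$ when $\log k=o(t)$. By the Borel--Cantelli lemma and Eq.~\eqref{eq:mu}, almost surely the copies are regular for all large $t$ and
\[
\frac d{kt}\longrightarrow\frac{e-1}{e}.
\]
Together with Eq.~\eqref{eq:cond}, this proves part (c). \qed

\section{Discussion}\label{sec:disc}

The jump in Eq.~\eqref{eq:jump} makes the ranks of the copies add up until they reach $n$, and the three conclusions of Ref.~\cite{bongiorno} follow from that. For covariance matrices, $f_b$ is replaced by a linear map and the jump disappears.

Some data must be excluded. Ref.~\cite{bongiorno} asks that the rows and the columns of $\X$ be linearly independent, which is literally possible only when $n=t$. For $n>t$, it is not enough to ask that any $t$ rows be independent and that the sample correlation matrix have rank $t-1$. Both conditions hold if $x_2=x_1+(1,\dots,1)$ and the other rows are generic, yet the first two rows of $\avg$ then coincide for every $k$. This is why the theorem is stated for almost every $\X$.

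Some copies must be excluded too. All $k$ copies can coincide, an event that Ref.~\cite{bongiorno} also sets aside as negligible. If every $u_b=2$, two rows whose entries are in the same order are perfectly correlated in every copy. Finally, a growth restriction such as the one in part (c) is unavoidable. Up to the order of the columns there are fewer than $4^t$ different copies, so the rank of $\avg$ stays below $t\,4^t$ however large $k$ is.

\end{document}
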